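\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\diam}{diam}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
{\large\bf Sharp worst-case convergence times for consensus in switching networks under piecewise smooth nonlinear protocols}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We compare the nonlinear consensus protocol $\dot x=-L(t)g(x)$ with the linear protocols $\dot x=-\kappa L(t)x$ on the same switching network. The function $g$ is increasing and piecewise $C^2$, with finitely many jumps and corners, slopes in $[\eps,K]$ with $\eps>0$, and bounded second derivative. The weighted in-degrees and the spread of the initial states are at most one. Suppose that every linear protocol with gain $\kappa\in[\eps,K]$ halves the disagreement in time $\tau$. We determine the worst-case time needed by the nonlinear protocol, over networks of all sizes. On undirected networks it has order $\tau$. On directed networks that conserve a positively weighted average, it has order $\tau$ if $g$ is piecewise affine, and order exactly $\tau^{4/3}$ for every other $g$. In both cases disagreement means standard deviation, and the upper bounds also hold in mean square under random switching. On general directed networks, with disagreement measured by the spread, the worst-case time is $e^{\Theta(\tau)}$ for every continuous $g$ that is not piecewise affine. We apply the upper bound to a directed blinking model that is disconnected at all times.

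\bigskip
{\bf Key words:} multiagent systems, consensus, discontinuous protocols, switching, convergence time
\end{abstract}

\section{Introduction}

Agents that must agree on a common value need to do so in reasonable time, and that time depends on both the network and the protocol. The best understood protocol is the linear one,
\begin{equation}\label{lin}
\dot x_i=\kappa\sum_{j}w_{ij}(t)(x_j-x_i),\qquad i=1,\dots,n,
\end{equation}
where $w_{ij}(t)\ge0$ is the weight with which agent $i$ listens to agent $j$, and $\kappa>0$ is a gain (Olfati-Saber \& Murray, 2004). Its convergence time can be computed from products of stochastic matrices.

If each agent transmits a distorted version of its state, the protocol becomes
\begin{equation}\label{nonlin}
\dot x_i=\sum_{j}w_{ij}(t)\,[g(x_j)-g(x_i)],\qquad i=1,\dots,n,
\end{equation}
with $g$ increasing. Liu and Chen (2008) studied it on fixed directed graphs, and compared its speed numerically with that of \eqref{lin}. Liu, Lu and Chen (2013) allowed $g$ to jump. They proved that a spanning tree is necessary and sufficient for consensus on a fixed graph. For switching graphs and slopes at least $\eps$, they bounded the decay rate from below by $\eps$ times the scrambling coefficient of the current graph. Quantized and other discontinuous protocols are treated by Ceragioli, De Persis and Frasca (2011) and by Wei et al.\ (2019).

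The scrambling estimate transfers one particular bound from \eqref{lin} to \eqref{nonlin}. So do estimates based on the algebraic connectivity of the symmetrized, or mirror, graph. Neither bound captures the actual speed of the linear protocol. The scrambling coefficient vanishes as soon as two nonadjacent agents have no common in-neighbor, and directed links can make \eqref{lin} quadratically faster than the mirror graph suggests (Diaconis, Holmes, \& Neal, 2000). Joint connectivity gives convergence for large classes of Lipschitz protocols (Lin, Francis, \& Maggiore, 2007; Manfredi \& Angeli, 2017). However, time bounds obtained from it, such as that of Nedi\'c et al.\ (2009) for averaging, depend on the number of agents and not on how fast the given network is.

This leads to the question studied here. {\em Suppose that \eqref{lin} halves the disagreement in time $\tau$ for every gain $\kappa$ in the range of slopes of $g$. How long can \eqref{nonlin} take?} It is a quantitative form of the question of Kalman (1957), who asked whether stability for all linear gains in the slope range implies nonlinear stability. For general feedback systems the answer is negative (Fitts, 1966). A related positive result is due to Kiselev, Shterenberg and Zlato\v s (2008): the same time-periodic flows enhance relaxation for linear diffusion and for porous medium diffusion. That result is qualitative, and its transport term is linear.

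We answer the question for piecewise $C^2$ functions $g$ with finitely many jumps and corners, slopes between two positive constants, and bounded second derivative. With in-degrees and initial spread at most one, the worst cases over networks of all sizes are as follows.
\begin{center}
\begin{tabular}{llll}
\hline
Switching network & Function $g$ & Disagreement & Worst time\\
\hline
undirected & any & standard deviation & $\Theta(\tau)$\\
balanced & piecewise affine & standard deviation & $\Theta(\tau)$\\
balanced & not piecewise affine & standard deviation & $\Theta(\tau^{4/3})$\\
general directed & continuous, and & spread & $e^{\Theta(\tau)}$\\
 & not piecewise affine & & \\
\hline
\end{tabular}
\end{center}
Here balanced means that one average with positive weights is conserved. The main result is the exponent $4/3$. On balanced networks, jumps of any height cost only a constant factor, whereas any amount of curvature can cost a factor $\tau^{1/3}$.

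The proofs borrow two ideas. The first comes from scalar conservation laws: the level $s$ of a solution evolves like a linear solution with gain $g'(s)$, up to entropy dissipation (Crandall \& Majda, 1980; Lions, Perthame, \& Tadmor, 1994). The second is the two-lane chain of Diaconis, Holmes and Neal (2000). We equip this chain with a switching device that mixes the lanes only for a narrow band of gains.

Section 2 collects definitions and lemmas. Section 3 states the results, Section 4 applies them to a blinking model, and Section 5 concludes. The three theorems are proved in the appendices.

\section{Preliminaries}

\subsection{Graph theory and matrix theory}

A weighted directed graph with weights $w_{ij}\ge0$ has the Laplacian $L=[l_{ij}]$ given by $(Lf)_i=\sum_{j\ne i}w_{ij}(f_i-f_j)$. A {\em network} is a piecewise constant Laplacian $L(t)$, $t\ge0$, with finitely many switchings on bounded intervals. We fix the unit of time by requiring
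\[
l_{ii}(t)\le1\qquad\text{for all }i,t.
\]
The transition matrix of \eqref{lin} from time $t_0$ to time $t_1$ is denoted by $\Phi_\kappa(t_1,t_0)$. The {\em spread} of a vector is $\diam f=\max_if_i-\min_if_i$.

\begin{definition}
A network is {\bf balanced} if there is a positive vector $\xi$ with $\sum_i\xi_i=1$ and $\xi^\top L(t)=0$ for all $t$. It is {\bf undirected} if, moreover, $\xi_iw_{ij}(t)=\xi_jw_{ji}(t)$ for all $i,j,t$.
\end{definition}

The usual notions correspond to uniform $\xi$. On a balanced network we use the inner product $\langle f,h\rangle=\sum_i\xi_if_ih_i$ and its norm, and write
\[
\bar f=\langle f,\one\rangle,\qquad \Var f=\|f-\bar f\one\|^2,\qquad \sd f=\sqrt{\Var f},\qquad \xi\{f\in W\}=\sum_{i:f_i\in W}\xi_i .
\]
The adjoint $L^*$ is the Laplacian with weights $\xi_jw_{ji}/\xi_i$, and it has the same diagonal as $L$. Put
\[
\En(f)=\langle f,Lf\rangle=\tfrac12\sum_{i,j}\xi_iw_{ij}(f_i-f_j)^2 .
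\]
Since $l_{ii}\le1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{CS}
\|Lf\|^2\le2\En(f),\qquad \|L^*f\|^2\le2\En(f).
\end{equation}

\begin{lemma}\label{lemMatrix}
Let $P$ be a stochastic matrix.
\begin{itemize}
\item[(i)] If any two rows of $P$ are within total variation distance $\rho$, then $\diam Pf\le\rho\diam f$ for all $f$.
\item[(ii)] If $\diam Pf\le\rho\diam f$ for all $f$, and $\xi^\top P=\xi^\top$, then $\sd Pf\le2\sqrt\rho\,\sd f$ for all $f$.
\end{itemize}
\end{lemma}
\noindent{\bf Proof:} Part (i) is the classical ergodicity coefficient bound (Seneta, 1981). In (ii), the matrix $P-\one\xi^\top$ has norm at most $2\rho$ on $\ell^\infty$ and at most $2$ on $\ell^1(\xi)$. By Schur's test, its norm on $\ell^2(\xi)$ is at most $2\sqrt\rho$. $\square$

\subsection{Nonsmooth analysis}

\begin{definition}(Function class $\mathcal B$)
An increasing function $g:\mathbb R\to\mathbb R$ belongs to $\mathcal B$ if it is $C^2$ outside a finite set of $p$ {\em break points}, and outside that set
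\[
0<\eps\le g'\le K,\qquad |g''|\le B .
\]
The constants $\eps,K,B$ are regarded as given with $g$. The function is {\bf piecewise affine} if $g''=0$ outside the break points, and then we take $B=0$.
\end{definition}

Jumps of any height are allowed at the break points. Every $g\in\mathcal B$ belongs to the class $\mathcal A$ of Liu, Lu and Chen (2013) and satisfies their slope assumption. As in that paper, a (Filippov) solution of \eqref{nonlin} is an absolutely continuous function with
\[
\dot x=-L(t)\gamma(t),\qquad \gamma_i(t)\in[g(x_i(t)^-),g(x_i(t)^+)]\quad\text{a.e.},
\]
for some measurable $\gamma$. By their Lemma 9, solutions exist for all $t\ge0$, $\max_ix_i$ is nonincreasing, and $\min_ix_i$ is nondecreasing.

The inequality in the next lemma is the network version of the entropy inequality for monotone schemes (Crandall \& Majda, 1980). Positive parts are taken componentwise.

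\begin{lemma}\label{lemEntropy}
On a balanced network, solutions are unique and $\bar x$ is constant. If $s$ is not a break point, then
\begin{equation}\label{entropy}
\frac{d}{dt}(x-s)^++L(\gamma-g(s))^+=-\nu^s,\qquad \nu^s\ge0\quad\text{a.e.}
\end{equation}
For $t_0<t_1$, the quantities $H(s)=\int_{t_0}^{t_1}\langle\nu^s,\one\rangle\,dt$ satisfy
\begin{equation}\label{totalH}
2\int_{\mathbb R}H(s)\,ds=\Var x(t_0)-\Var x(t_1).
\end{equation}
In particular, $\Var x(t)$ is nonincreasing.
\end{lemma}
\noindent{\bf Proof:} Conservation follows from $\xi^\top L=0$. Recall that the derivative of an absolutely continuous function vanishes a.e.\ on each level set. For two solutions $x,x'$ with selections $\gamma,\gamma'$, this fact and strict monotonicity give $\frac{d}{dt}|x-x'|\le-L|\gamma-\gamma'|$ componentwise. Thus $\langle|x-x'|,\one\rangle$ is nonincreasing, which proves uniqueness.

Put $f=(\gamma-g(s))^+$. Where $x_i>s$, we have $\dot x_i\le\sum_jw_{ij}(f_j-f_i)$. Where $x_i\le s$, we have $f_i=0$, and $(x_i-s)^+$ has derivative zero a.e. This proves \eqref{entropy}. Averaging it gives $H(s)=\langle(x(t_0)-s)^+-(x(t_1)-s)^+,\one\rangle$. Integration in $s$, using the conservation of $\bar x$, gives \eqref{totalH}. $\square$

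\subsection{Probability theory}

The entry $\Phi_\kappa(t_1,t_0)_{ij}$ is the probability that a random {\em walker} started at $i$ is at $j$ after time $t_1-t_0$. At its own time $s$, the walker jumps from $k$ to $l$ at rate $\kappa w_{kl}(t_1-s)$. Thus it reads the network backwards in time.

\begin{lemma}\label{lemGirsanov}
Let two walkers start at the same vertex, with bounded rates $\lambda_{ij}(s)$ and $\lambda'_{ij}(s)$ that agree up to a bounded factor. The total variation distance between their laws at time $T$ is at most
\[
\bigg(\frac12\int_0^T\max_i\sum_{j:\lambda_{ij}>0}\frac{(\lambda'_{ij}-\lambda_{ij})^2}{\lambda_{ij}}\,ds\bigg)^{1/2}.
\]
\end{lemma}
\noindent{\bf Proof:} By the Girsanov formula for jump processes (Br\'emaud, 1981), the relative entropy of the second path law with respect to the first is the expectation of
\[
\int_0^T\sum_j\big[\lambda'_{ij}\log(\lambda'_{ij}/\lambda_{ij})-\lambda'_{ij}+\lambda_{ij}\big]ds,
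\]
where $i$ is the current position of the second walker. Now use $u\log u-u+1\le(u-1)^2$ and Pinsker's inequality. $\square$

\section{Consensus analysis}

\begin{definition}(Half-lives)
Let $D$ be $\sd$ or $\diam$. A network has {\bf linear half-life at most $\tau$} if
\[
D(\Phi_\kappa(t+\tau,t)f)\le\tfrac12D(f)\qquad\text{for all }t\ge0,\ f\in\mathbb R^n,\ \kappa\in[\eps,K].
\]
Its {\bf nonlinear half-life} is the infimum of the times $T$ such that $D(x(T))\le\frac12D(x(0))$ for every solution of \eqref{nonlin} with $\diam x(0)\le1$.
\end{definition}

\subsection{Consensus in balanced switching networks}

In this subsection $D=\sd$. We state the upper bound for random switching, which includes deterministic switching. Let $\mathcal F_t$ be the history of the network before time $t$.

\begin{assumption}\label{asmp}
The network is balanced with a deterministic vector $\xi$. For all $t\ge0$, $f\in\mathbb R^n$ and $\kappa\in[\eps,K]$,
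\[
\Exp\big[\Var(\Phi_\kappa(t+\tau,t)f)\mid\mathcal F_t\big]\le\tfrac14\Var f .
\]
\end{assumption}

\begin{theorem}\label{thmUpper}
Let $g\in\mathcal B$, let Assumption \ref{asmp} hold, and let $x(0)$ be deterministic with $\diam x(0)\le R$. Put
\[
\theta=\min\bigg\{\frac1{16(p+1)},\ \Big(\frac{\eps}{B^2R^2\tau}\Big)^{1/3}\bigg\},
\]
where the second term is $+\infty$ if $BR=0$. Then
\begin{equation}\label{main}
\Exp\Var x(t)\le\Big(1-\frac{\theta}{33}\Big)^{\lfloor t/(2\tau)\rfloor}\Var x(0),
\end{equation}
and all agents converge to $\bar x(0)$ almost surely. If the network is undirected, \eqref{main} also holds with $\theta$ replaced by $\eps^2/(16(p+1)K^2)$.
\end{theorem}
\noindent The proof is given in Appendix A.

\medskip
In particular, the root mean square disagreement is halved within time
\[
94\,\big[\,16(p+1)\,\tau+(B^2R^2/\eps)^{1/3}\,\tau^{4/3}\,\big].
\]
This bound does not involve the number of agents, the vector $\xi$, the dwell times, or the heights of the jumps. No individual graph has to be connected.

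\begin{remark}
The direct energy argument gives only order $\tau^2$. For continuous $g$, it combines $\frac{d}{dt}\Var x\le-2\eps\En(x)$ with \eqref{CS} to obtain
\[
\|x(\tau)-\Phi_\eps(\tau,0)x(0)\|^2\le\frac{K^2\tau}{\eps}\,[\Var x(0)-\Var x(\tau)].
\]
This guarantees a relative loss of variance of order $1/\tau$ in time $\tau$. Theorem \ref{thmUpper} improves the loss to order $\tau^{-1/3}$ by comparing each level of the solution with its own linear protocol.
\end{remark}

The exponent $4/3$ cannot be lowered for any function that has curvature.

\begin{theorem}\label{thmLower}
Let $g\in\mathcal B$ not be piecewise affine. There is $c>0$ such that, for every large $\tau$, some periodic balanced network has linear half-life at most $\tau$ and nonlinear half-life at least $c\,\tau^{4/3}$. All graphs of this network are strongly connected, and $\xi$ can be taken uniform.
\end{theorem}
\noindent The proof is given in Appendix B.

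\medskip
The mechanism is as follows. By counting its jumps for time $m^2$, a walker can distinguish gains that differ by $1/m$. We place $m$ such tests in a row, tuned to different gains, and join them by two lanes that run in opposite directions. A walker forgets its lane only at a test that matches its gain. A constant gain matches a bounded number of tests, so the row is crossed in $m$ steps, or time $m^3$. The nonlinear solution has a different slope $g'(x)$ at each test and matches all of them. Transport is then diffusive, and takes $m^2$ steps, or time $m^4$.

\subsection{Consensus in general directed switching networks}

Without a conserved average we use $D=\diam$.

\begin{theorem}\label{thmDirected}
Let $g\in\mathcal B$.
\begin{itemize}
\item[(i)] If $g$ is continuous, then a network with linear half-life at most $\tau$ has nonlinear half-life at most $3\tau e^{K\tau}$.
\item[(ii)] If $g$ is not piecewise affine, there is $c>0$ such that, for every large $\tau$, some periodic network with $O(\tau)$ agents has linear half-life at most $\tau$ and nonlinear half-life at least $e^{c\tau}$.
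\end{itemize}
\end{theorem}
\noindent The proof is given in Appendix C.

\begin{example}
Continuity cannot be dropped in (i). Take $g(s)=s+\one_{\{s>0\}}+\one_{\{s>1\}}$ and $x(0)=(0,1,1)^\top$. Following a pattern similar to one of Moreau (2005), repeat four phases of unit length and unit weight: agent 2 listens to 1, then 1 to 2, then 2 to 3, then 3 to 2. The linear transition matrix over two periods is positive, so the linear half-life is finite. With $\gamma_1\equiv0$ and $\gamma_3\equiv3$, agent 2 reaches the agent it listens to in time $\ln2$ and then copies its signal. Agents 1 and 3 never move.
\end{example}

Let $T_{\rm und}(\tau)$, $T_{\rm bal}(\tau)$ and $T_{\rm dir}(\tau)$ be the suprema of the nonlinear half-life over all undirected, all balanced, and all networks of any size with linear half-life at most $\tau$. The first two refer to $\sd$, and the third to $\diam$.

\begin{corollary}
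For fixed $g\in\mathcal B$, as $\tau\to\infty$,
\[
T_{\rm und}(\tau)=\Theta(\tau),\qquad
T_{\rm bal}(\tau)=\begin{cases}\Theta(\tau)&\text{if $g$ is piecewise affine},\\ \Theta(\tau^{4/3})&\text{otherwise.}\end{cases}
\]
If $g$ is continuous and not piecewise affine, then $\log T_{\rm dir}(\tau)=\Theta(\tau)$.
\end{corollary}
\noindent{\bf Proof:} Two agents joined in both directions with weight $\ln2/(2\eps\tau)$ have linear half-life $\tau$. Starting them in one smooth piece of $g$ shows that the nonlinear half-life is at least $\eps\tau/K$. The other bounds are Theorems \ref{thmUpper}--\ref{thmDirected}. $\square$

\section{Application to a directed blinking model}

In a blinking model the links are redrawn at random on successive time intervals (Belykh, Belykh, \& Hasler, 2004). We consider a balanced directed model of this kind, which is a network analogue of the alternating shear flows of Pierrehumbert (1994).

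The agents are the $n=m^2$ points of the torus $\mathbb Z_m^2$. Time is divided into intervals of length $\Delta=2m/\eps$. On even intervals each row is a directed ring, and on odd intervals each column is. The links of a ring share one weight, drawn uniformly from $[0,1]$, independently for different rings and intervals.

Every graph is disconnected, so the scrambling criterion does not apply. The mirror graph of the expected network has algebraic connectivity of order $m^{-2}$, which corresponds to a time of order $m^2$.

\begin{corollary}
Let $g\in\mathcal B$ and $\diam x(0)\le1$. For large $m$, this model reaches average consensus almost surely. The root mean square disagreement is halved in time $O(m^{4/3})$, and in time $O(m)$ if $g$ is piecewise affine.
\end{corollary}
\noindent{\bf Proof:} Let $\Phi$ be the linear transition matrix over three consecutive intervals, for a gain $\kappa\in[\eps,K]$. Start two walkers at the same uniform vertex, and let them move independently given the weights. Their endpoints $X,X'$ satisfy
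\[
\Var f-\Exp\Var(\Phi f)=\tfrac12\Exp(f(X)-f(X'))^2 .
\]
By translation invariance, $X$ is uniform and independent of $X'-X$. The number $N$ of steps of a walker in one interval satisfies
\[
\Prb\{N=j\}=\frac{\Prb\{\mathrm{Poisson}(\kappa\Delta)>j\}}{\kappa\Delta}\ge\frac{\eps}{4Km},\qquad 0\le j<m .
\]
For large $m$, the first interval separates the walkers with probability at least $1/2$. They then ride different rings during the second interval, so their displacements are independent. If these displacements differ modulo $m$, the same is true in the third interval. Hence $\Prb\{X'-X=d\}\ge c/m^2$ for all $d$ outside one coordinate axis, where $c=\eps^2/(32K^2)$.

The quantity $\frac12\Exp(f(X)-f(X+d))^2$ is at most $2\Var f$, and its average over all $d$ is $\Var f$. Therefore $\Exp\Var(\Phi f)\le[1-c(1-2/m)]\Var f$. By independence of the intervals, Assumption \ref{asmp} holds with $\tau=O(m)$, and Theorem \ref{thmUpper} applies. $\square$

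\medskip
The bound $O(m)$ covers the discontinuous function $g(s)=s+\one_{\{s>0\}}$ used in the simulations of Liu, Lu and Chen (2013).

\section{Conclusion}

For piecewise smooth protocols in the class $\mathcal B$, we have determined how much a linear convergence time $\tau$ guarantees under switching. On undirected networks the nonlinear protocol loses only a constant factor. On balanced directed networks this remains true exactly for the piecewise affine functions, whether or not they jump, and every other function has worst-case time of order $\tau^{4/3}$. Without a conserved average, curvature can make the time exponential in $\tau$. We have not optimized the constants, and we have not determined the exponent for rougher increasing functions.

\bigskip
\noindent{\bf\Large References}
\begin{description}
\item Belykh, I., Belykh, V., \& Hasler, M. (2004). Blinking model and synchronization in small-world networks with a time-varying coupling, {\it Physica D}, 195, 188--206.
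\item Br\'emaud, P. (1981). {\it Point Processes and Queues}, New York: Springer.
\item Ceragioli, F., De Persis, C., \& Frasca, P. (2011). Discontinuities and hysteresis in quantized average consensus, {\it Automatica}, 47, 1916--1928.
\item Crandall, M., \& Majda, A. (1980). Monotone difference approximations for scalar conservation laws, {\it Mathematics of Computation}, 34, 1--21.
\item Diaconis, P., Holmes, S., \& Neal, R. (2000). Analysis of a nonreversible Markov chain sampler, {\it Annals of Applied Probability}, 10, 726--752.
\item Fitts, R. (1966). Two counterexamples to Aizerman's conjecture, {\it IEEE Transactions on Automatic Control}, 11, 553--556.
\item Kalman, R. (1957). Physical and mathematical mechanisms of instability in nonlinear automatic control systems, {\it Transactions of the ASME}, 79, 553--566.
\item Kiselev, A., Shterenberg, R., \& Zlato\v s, A. (2008). Relaxation enhancement by time-periodic flows, {\it Indiana University Mathematics Journal}, 57, 2137--2152.
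\item Lin, Z., Francis, B., \& Maggiore, M. (2007). State agreement for continuous-time coupled nonlinear systems, {\it SIAM Journal on Control and Optimization}, 46, 288--307.
\item Lions, P.-L., Perthame, B., \& Tadmor, E. (1994). A kinetic formulation of multidimensional scalar conservation laws and related equations, {\it Journal of the American Mathematical Society}, 7, 169--191.
\item Liu, B., Lu, W., \& Chen, T. (2013). Consensus in continuous-time multi-agent systems under discontinuous nonlinear protocols, arXiv:1311.5956.
\item Liu, X., \& Chen, T. (2008). Consensus problems in networks of agents under nonlinear protocols with directed interaction topology, arXiv:0804.3628.
\item Manfredi, S., \& Angeli, D. (2017). A criterion for exponential consensus of time-varying non-monotone nonlinear networks, {\it IEEE Transactions on Automatic Control}, 62, doi:10.1109/TAC.2016.2598650.
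\item Moreau, L. (2005). Stability of multiagent systems with time-dependent communication links, {\it IEEE Transactions on Automatic Control}, 50, 169--182.
\item Nedi\'c, A., Olshevsky, A., Ozdaglar, A., \& Tsitsiklis, J. (2009). On distributed averaging algorithms and quantization effects, {\it IEEE Transactions on Automatic Control}, 54, 2506--2517.
\item Olfati-Saber, R., \& Murray, R. (2004). Consensus problems in networks of agents with switching topology and time-delays, {\it IEEE Transactions on Automatic Control}, 49, 1520--1533.
\item Pierrehumbert, R. (1994). Tracer microstructure in the large-eddy dominated regime, {\it Chaos, Solitons \& Fractals}, 4, 1091--1110.
\item Seneta, E. (1981). {\it Non-negative Matrices and Markov Chains}, 2nd ed., New York: Springer.
\item Wei, J., Yi, X., Sandberg, H., \& Johansson, K. (2019). Nonlinear consensus protocols with applications to quantized communication and actuation, {\it IEEE Transactions on Control of Network Systems}, 6, 598--608.
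\end{description}

\appendix

\section{Proof of Theorem \ref{thmUpper}}

After a translation, assume $\bar x=0$, so that $|x_i(t)|\le R$. Put $T=2\tau$ and $V_t=\Var x(t)$. We prove that $\Exp V_T\le(1-\theta/33)V_0$. The same argument, conditioned on $\mathcal F_{kT}$, applies to each later block and gives \eqref{main}. Almost sure convergence follows because $V_t$ is nonincreasing.

Assumption \ref{asmp} is an inequality between quadratic forms, so it also applies to $\mathcal F_t$-measurable vectors. Using it twice gives
\begin{equation}\label{sixteen}
\Exp\Var(\Phi_\kappa(T,0)f)\le\tfrac1{16}\Var f .
\end{equation}

{\em Step 1: one window of levels.} For $r\ne0$, let $W_r=[s,s']$ be the interval with endpoints $r$ and $(1+\theta)r$. Its length is $h=\theta|r|$. Call $r$ {\em good} if $W_r$ contains no break point. For good $r$, put $\kappa=(g(s')-g(s))/h\in[\eps,K]$ and
\[
u=\frac{(x-s)^+-(x-s')^+}{h},\qquad v=\frac{(\gamma-g(s))^+-(\gamma-g(s'))^+}{\kappa h}.
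\]
Both vectors have entries in $[0,1]$, and by Lemma \ref{lemEntropy},
\[
\dot u+\kappa Lv=(\nu^{s'}-\nu^s)/h .
\]
We have $u_i=v_i$ unless $x_i\in W_r$. On $W_r$ the function $g$ differs from its chord by at most $Bh^2/8$. Hence
\begin{equation}\label{uv}
|u_i-v_i|\le\frac{Bh}{8\kappa}\,\one_{\{x_i\in W_r\}} .
\end{equation}

Let $S_r=\sd u(T)$, and let $\phi$ solve $\dot\phi=\kappa L^*\phi$ with $\phi(T)=u(T)-\bar u(T)\one$. Backwards in time this is a consensus system, so $|\phi_i|\le1$ on $[0,T]$. Also $\frac{d}{dt}\|\phi\|^2=2\kappa\En(\phi)$, so by \eqref{CS},
\begin{equation}\label{phi}
\kappa\int_0^T\|L^*\phi\|^2dt\le2\kappa\int_0^T\En(\phi)\,dt\le S_r^2 .
\end{equation}
Integrating the derivative of $\langle u,\phi\rangle$ gives
\begin{equation}\label{dual}
S_r^2=\langle\Phi_\kappa(T,0)u(0),\phi(T)\rangle+\kappa\int_0^T\langle u-v,L^*\phi\rangle\,dt+\frac1h\int_0^T\langle\nu^{s'}-\nu^s,\phi\rangle\,dt .
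\end{equation}
Put
\[
A_r=\Var(\Phi_\kappa(T,0)u(0)),\qquad Q_r=\kappa\int_0^T\|u-v\|^2dt .
\]
By \eqref{phi}, the first two terms on the right of \eqref{dual} sum to at most $S_r(\sqrt{A_r}+\sqrt{Q_r})\le\frac12S_r^2+A_r+Q_r$. With $H$ defined on $[0,T]$ as in Lemma \ref{lemEntropy}, we obtain
\begin{equation}\label{window}
S_r^2\le2A_r+2Q_r+\frac{2\,[H(r)+H((1+\theta)r)]}{\theta|r|}.
\end{equation}

{\em Step 2: integration of the right side.} We integrate \eqref{window} over good $r$ against $2|r|\,dr$. Direct integration gives, for every $t$,
\begin{equation}\label{layer}
\int_{\mathbb R}2|r|\,\xi\{x(t)/r>1\}\,dr=V_t,\qquad
\int_{\mathbb R}2|r|\,\xi\{x(t)\in W_r\}\,dr\le2\theta V_t .
\end{equation}
Since $\Var u(0)\le\xi\{x(0)/r>1\}$, inequality \eqref{sixteen} shows that $2A_r$ contributes at most $V_0/8$ in expectation. If $x_i\in W_r$, then $h\le\theta R$. So by \eqref{uv} and \eqref{layer}, the term $2Q_r$ contributes at most
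\[
2\cdot\frac{B^2\theta^2R^2}{64\eps}\cdot2\theta TV_0=\frac{B^2R^2\theta^3\tau}{8\eps}\,V_0\le\frac{V_0}{8}.
\]
By \eqref{totalH}, the last term of \eqref{window} contributes at most $4(V_0-V_T)/\theta$.

{\em Step 3: integration of the left side.} Let $P(r)=\xi\{x(T)<r\}\,\xi\{x(T)>r\}$. For $b\ge a$ we have $b|b|-a|a|\ge\frac12(b-a)^2$. Hence, at time $T$,
\[
\int_{\mathbb R}2|r|P(r)\,dr=\sum_{i,j}\xi_i\xi_j\big(x_j|x_j|-x_i|x_i|\big)^+\ge\frac12V_T .
\]
For good $r$, we have $S_r^2\ge\xi\{u(T)=0\}\,\xi\{u(T)=1\}$, and thus $P(r)\le S_r^2+\xi\{x(T)\in W_r\}$. For the other $r$ we use Chebyshev's inequality $P(r)\le V_T/r^2$. Each break point then contributes at most $2\ln(1+\theta)V_T\le2\theta V_T$ to the integral. Therefore
\[
\frac12V_T\le\int_{\rm good}2|r|S_r^2\,dr+2(p+1)\theta V_T\le\int_{\rm good}2|r|S_r^2\,dr+\frac{V_0}{8}.
\]
Put $\delta=V_0-\Exp V_T$. Steps 2 and 3 give
\[
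\frac12(V_0-\delta)\le\frac38V_0+\frac{4\delta}{\theta}.
\]
Thus $V_0\le(4+32/\theta)\delta\le33\delta/\theta$, as required.

{\em Step 4: undirected networks.} Use windows with $\theta=1/(16(p+1))$. Now $L=L^*$, so $\langle u-v,L^*\phi\rangle\le\sqrt{\En(u-v)\En(\phi)}$. By \eqref{phi}, inequality \eqref{window} holds with
\[
Q_r=\frac\kappa2\int_0^T\En(u-v)\,dt\le\frac{K^2}{2\eps}\int_0^T\En(u)\,dt,
\]
where we used $|1-g'/\kappa|\le K/\kappa$ on $W_r$. For $x_i<x_j$,
\[
\int_{\rm good}2|r|(u_i-u_j)^2dr\le(x_j-x_i)\int_{x_i}^{x_j}\!\!\int_{\mathbb R}\frac{2\cdot\one_{\{y\in W_r\}}}{\theta^2|r|}\,dr\,dy\le\frac2\theta(x_j-x_i)^2 .
\]
Moreover, $\dot V_t=-\sum_{i,j}\xi_iw_{ij}(x_i-x_j)(\gamma_i-\gamma_j)\le-2\eps\En(x)$. So $2Q_r$ contributes at most $K^2(V_0-V_T)/(\eps^2\theta)$. We obtain
\[
\frac12(V_0-\delta)\le\frac14V_0+\frac{5K^2\delta}{\eps^2\theta},
\]
which gives $\delta\ge\eps^2\theta V_0/(33K^2)$. $\square$

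\section{Proof of Theorem \ref{thmLower}}

Let $m$ be a large multiple of $4$. The letters $c,C$ denote positive constants independent of $m$, of time, and of the gain. We first construct weights that are continuous in time and satisfy $l_{ii}\le3$. They are brought to the required form in Step 5.

\medskip
{\em Step 1: the network.} Choose a point $s_0$, not a break point, with $g''(s_0)\ne0$, and put $\kappa_0=g'(s_0)$. Let $\eta\in(0,1]$ be so small that on $[s_0-\eta,s_0+\eta]$ there is no break point, $g''$ does not vanish, and $|g'-\kappa_0|\le\kappa_0/100$. Let $\sigma\in(0,1]$. Both $\eta$ and $\sigma$ will be fixed in Step 3, independently of $m$. Define
\[
\alpha=\frac{\sigma}{m^2},\qquad \omega=\frac{6\kappa_0\alpha}{5m^2},\qquad T_*=\frac1{2\omega},\qquad a(t)=\frac{\eta}{m}e^{-\omega t},
\]
and, for $0\le r\le m$ and $0\le t\le T_*$,
\[
\mu_r(t)=s_0+(r-m/2)\,a(t),\qquad k_r(t)=g'(\mu_r(t)).
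\]
Note that $T_*$ is a constant multiple of $m^4$.

The vertices form layers $0,\dots,m$. Layers $0$ and $m$ are single vertices of mass $m$, called the {\em ends}. Each inner layer $r$ consists of the $m^3$ vertices $(r,z,y)$, with $z\in\mathbb Z_{m^2}$ and $y\in\mathbb Z_m$, each of mass $m^{-3}$. The vector $\xi$ is proportional to the masses. Split $\mathbb Z_{m^2}$ into two arcs $Z_+$ and $Z_-$ of equal length, called the {\em lanes}.

Fix a smooth function $\chi$ with $|\chi|\le1$, $\chi(\psi+\frac12)=-\chi(\psi)$, and $\chi=1$ on $[-\frac18,\frac18]$. The {\em phase} of $(r,z,y)$ at time $t$ is
\[
\psi=\frac1m\Big(y+\int_0^tk_r(t')\,dt'\Big)\pmod 1 .
\]
We describe the weight $w_{ij}(t)$ as the rate of a move from $i$ to $j$. The moves from $(r,z,y)$ are:
\begin{itemize}
\item[(a)] $y\to y+1$, at rate $1$;
\item[(b)] $z\to z\pm1$, at rates $(1\pm\chi(\psi))/2$;
\item[(c)] $y$ is redrawn uniformly, at rate $m^{-2}$;
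\item[(d)] $(z,y)$ is redrawn uniformly, at rate $m^{-3}$;
\item[(e)] $r\to r+1$ at rate $\alpha\one_{Z_+}(z)+\beta_r(t)$, and $r\to r-1$ at rate $\alpha\one_{Z_-}(z)+\beta_{r-1}(t)$. If the new layer is an inner one, $z$ is kept and $y$ is redrawn uniformly.
\end{itemize}
The end $0$ moves to each $(1,z,y)$ at rate $m^{-4}(\alpha\one_{Z_+}(z)+\beta_0(t))$. The end $m$ moves to each $(m-1,z,y)$ at rate $m^{-4}(\alpha\one_{Z_-}(z)+\beta_{m-1}(t))$. The functions $\beta_r(t)\in[0,\alpha/2]$ are chosen in Step 3.

Each of the moves (a)--(d) preserves the uniform measure on a layer. The terms $\beta_r$ exchange equal mass in both directions. The terms $\alpha$ form a circulation, up along $Z_+$ and down along $Z_-$. Hence $\xi^\top L(t)=0$. Every graph is strongly connected.

\medskip
{\em Step 2: a layer mixes at its own gain.} Consider a walker in an inner layer $r$ that makes only the moves (a)--(d), with all rates multiplied by $k_r(t)$. We claim that after time $T_1=m^2/\kappa_0$, from any starting vertex, its law dominates $c_0$ times the uniform law on the layer. Here $c_0>0$ is an absolute constant.

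Use as a new time $s$ the integral of $k_r$ over the elapsed time. The factor $k_r$ disappears, and $s$ runs at least up to $0.9m^2$. Since the walker reads the network backwards, its phase is $(y-s)/m$ plus a constant.

With probability at least an absolute constant, on $[0,0.9m^2]$ there is no move (d), and there are exactly three moves (c), at times $s_1<s_2<s_3$ with $s_1\le0.1m^2$ and $s_3\ge0.8m^2$. Condition on this event, on $s_1$ and $s_3$, and on the path before $s_1$. Then $s_2$ is uniform on $(s_1,s_3)$.

The times of the moves (b) form an independent Poisson process of rate $1$. Let $N$ be their number in $(s_1,s_3)$, and $U$ their number in $(s_1,s_2)$. The mean of $N$ lies in $[0.7m^2,0.9m^2]$, and given $N$, the variable $U$ is uniform on $\{0,\dots,N\}$. For large $m$, the event that $m^2/2\le N<m^2$ and $N$ has a prescribed parity has probability at least $1/3$. Therefore
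\[
\Prb\{2U-N=j\}\ge\frac1{3m^2}\qquad\text{for all integers }|j|\le m^2/2 .
\]

Now condition also on $s_2$ and on the times of the moves (b). With probability at least $1/100$, the phase lands within $1/16$ of $0$ at time $s_1$, and within $1/16$ of $1/2$ at time $s_2$. Between redraws it moves as a compensated Poisson process divided by $m$, for a time less than $m^2$. By Donsker's theorem, with probability bounded below it moves by less than $1/16$ throughout both periods. Then $\chi=1$ on $[s_1,s_2)$ and $\chi=-1$ on $[s_2,s_3)$, so $z$ changes by exactly $2U-N$.

Thus the law of $z$ at time $s_3$ dominates a constant times the uniform law. At that moment $y$ is redrawn. All later moves preserve the uniform measure, and the claim follows.

\medskip
{\em Step 3: a slow nonlinear solution.} Let $G_r$ be the mean of $g(x)$ over layer $r$, and $G_r^\pm$ its means over the two lanes of that layer. At an end all three equal the single value of $g(x)$. By balance, the mass-weighted sum of $x$ over layers $0,\dots,r$ has derivative
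\begin{equation}\label{flux}
\frac\alpha2(G^+_{r+1}-G^-_r)+\beta_r(G_{r+1}-G_r),\qquad 0\le r<m .
\end{equation}
For the profile $\mu$, the corresponding derivative is
\[
F_r=\frac{d}{dt}\Big(m\mu_0+\sum_{q=1}^r\mu_q\Big)=\frac{\omega a}{2}\big[m^2+r(m-1-r)\big]\in[0.6,\,0.75]\,\kappa_0\alpha a .
\]
Start from $x_i(0)=\mu_r(0)$ for $i$ in layer $r$, and choose the weights by feedback:
\begin{equation}\label{feedback}
\beta_r=\frac{F_r-\frac\alpha2(G^+_{r+1}-G^-_r)}{G_{r+1}-G_r}.
\end{equation}

Consider the tube where $|x_i-\mu_r(t)|<a(t)/20$ for all $r$ and all $i$ in layer $r$. In this tube, $g(x_j)-g(x_i)\in[0.89,\,1.12]\,\kappa_0a$ whenever $j$ is one layer above $i$. So the closed-loop system is locally Lipschitz there, and $0<\beta_r<\alpha/2$. While the solution stays in the tube, \eqref{flux}, \eqref{feedback} and conservation show that the mean of $x$ over layer $r$ is exactly $\mu_r(t)$.

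We show that the solution does stay in the tube. On an inner layer $r$,
\[
\dot x_i=\sum_{j\in\text{layer }r}w_{ij}\,d_{ij}(t)\,(x_j-x_i)+f_i(t),
\]
where $d_{ij}$ is a divided difference of $g$, and $f_i$ collects the links to adjacent layers. In the tube,
\[
|d_{ij}(t)-k_r(t)|\le B\eta/m,\qquad |f_i|\le3\kappa_0\alpha\,a(0).
\]
By Lemma \ref{lemGirsanov}, over a time $T_1$ the walker with rates $w_{ij}d_{ij}$ stays within total variation distance $2B\eta/\kappa_0$ of the walker of Step 2. Fix $\eta\le c_0\kappa_0/(8B)$. Any two rows of its transition matrix are then within distance $1-c_0/2$.

Let $e(t)$ be the spread of $x(t)$ within the layer. Lemma \ref{lemMatrix}(i) and variation of constants give
\[
e(t+T_1)\le(1-c_0/2)\,e(t)+6\sigma a(0),\qquad e(t+s)\le e(t)+6\sigma a(0)\quad(0\le s\le T_1).
\]
As $e(0)=0$, we get $e(t)\le6\sigma(1+2/c_0)a(0)$. Fix $\sigma$ so that this is at most $a(0)/50$. Since $a(t)/20\ge0.03\,a(0)$ on $[0,T_*]$, the solution stays strictly inside the tube up to time $T_*$.

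From now on, regard the $\beta_r$ along this solution as fixed continuous functions of time. The layer means of $x(t)$ are $\mu_r(t)$, and $x(0)$ is constant on each layer. By Jensen's inequality,
\begin{equation}\label{slow}
\sd x(T_*)\ge e^{-1/2}\sd x(0)>0.6\,\sd x(0).
\end{equation}
Also $\diam x(0)=\eta\le1$.

\medskip
{\em Step 4: every linear protocol is fast.} Put $C_1=2+32/(\eps\sigma)$. Let $\kappa\in[\eps,K]$ and $C_1m^3\le t_1\le T_*$. We claim that the walker for $\Phi_\kappa(t_1,t_1-C_1m^3)$ finishes at the end $0$ with probability at least $c$, from any starting vertex.

Call a move a {\em launch} if it is of type (d) or leaves the end $m$, and lands with $z$ in the middle half of $Z_-$. At every vertex other than the end $0$, launches occur at rate at least $cm^{-3}$. So with probability at least $c$, within time $m^3$ the walker visits the end $0$ or makes a launch. The end $0$ is left at rate at most $Cm^{-3}$, so a walker that reaches it stays to the finish with probability at least $c$. It therefore suffices to show that, after a launch, the walker reaches the end $0$ within time $(C_1-1)m^3$ with probability at least $c$.

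The clock of the moves (d) is independent of the other clocks. It stays silent for this period with probability at least $c$, so we may suppress these moves. Consider the modified walker that uses the rates (e) of the lane $Z_-$ whatever its value of $z$. Let $Z(s)$ be the signed displacement of its $z$-coordinate. The true and modified walkers coincide as long as $|Z|<m^2/8$.

The moves (c) and (e) cut the modified path into {\em pieces}. Let piece $j$ lie in layer $q_j$ and have duration $d_jm^2$. The sequence $(q_j,d_j)$, which we call the {\em skeleton}, evolves independently of $(z,y)$. Given the skeleton, the increments of $Z$ in different pieces are independent, since each piece starts with a uniform $y$. They are also centered, since replacing $y$ by $y+m/2$ reverses the sign of $\chi$.

Let $q_*$ be a layer that minimizes $|\kappa-k_q(t_1)|$. Since $g''$ does not vanish on our interval,
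\begin{equation}\label{detune}
|\kappa-k_q(t_1)|\ge\tfrac12|k_q(t_1)-k_{q_*}(t_1)|\ge c\,|q-q_*|/m .
\end{equation}
Since $\omega=O(m^{-4})$, we also have $|k_q(t)-k_q(t_1)|\le C/m$ throughout the period considered.

Take a piece in layer $q$ of duration $dm^2$. Within it, the increment of $Z$ is $\kappa\int\chi(\psi)\,ds$ plus a martingale of variance at most $Kdm^2$. The integral of $\chi(\psi)$ is at most $dm^2$ in absolute value. For a second bound, let $\Xi$ be a periodic primitive of $\chi$. Dynkin's formula gives
\begin{align*}
\Xi(\psi_s)-\Xi(\psi_0)&=\int_0^s\Big[\kappa\big(\Xi(\psi+\tfrac1m)-\Xi(\psi)\big)-\frac{k_q}{m}\chi(\psi)\Big]ds'+\mathcal M_s\\
&=\frac{\kappa-k_q(t_1)}{m}\int_0^s\chi(\psi)\,ds'+O(s/m^2)+\mathcal M_s,
\end{align*}
where $\mathcal M$ is a martingale of variance at most $Kd$. By \eqref{detune} and Doob's inequality, for $q\ne q_*$,
\[
\Exp\sup_{s\le dm^2}\Big|\int_0^s\chi(\psi)\,ds'\Big|^2\le\frac{Cm^4(1+d)^2}{(q-q_*)^2}.
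\]
Apply Doob's inequality once more to the sums over complete pieces, and add the largest excursion within a piece. For a skeleton of total duration at most $(C_1-1)m^3$, we obtain
\begin{equation}\label{skeleton}
\frac{\Exp[\sup|Z|^2\mid\text{skeleton}]}{m^4}\le C\Big(\frac1m+\sum_jv_j\Big),\qquad
v_j=\min\Big\{d_j^2,\ \frac{(1+d_j)^2}{(q_j-q_*)^2}\Big\}.
\end{equation}

It remains to find skeletons that reach the end $0$ with $\sum_jv_j$ small. Fix a large integer $M$, and divide the descent into at most three legs: through the layers above $q_*+M$, through those within distance $M$ of $q_*$, and through those below $q_*-M$. In the following estimates, extend the $\beta_r$ by zero to negative times. The constants $C$ do not depend on $M$.

The skeleton steps down at rate at least $\kappa\alpha$, and up at rate at most $\kappa\alpha/2$. Thus $2^q$ is a supermartingale, and from any layer the probability of ever rising above it is at most $1/2$. Consider the first or the last leg, stopped when it is completed or when it rises above its starting layer. It has three properties.
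\begin{itemize}
\item The downward drift is at least $\kappa\alpha/2$, so the expected duration is at most $2m^3/(\eps\sigma)$.
\item Each piece ends with a downward step with probability at least $\sigma/3$, after which the walker never returns with probability at least $1/2$. So the expected number of pieces in any layer is at most $6/\sigma$.
\item Given the past, $d_j$ is stochastically dominated by an exponential variable of rate $\eps$, so $(1+d_j)^2$ has conditional mean at most $C$.
\end{itemize}
The last two properties give $\Exp\sum_jv_j\le C\sum_{l>M}l^{-2}\le C/M$ over the leg. By Markov's inequality, with probability at least $1-\frac12-\frac18-\frac18=\frac14$, the leg is completed within time $16m^3/(\eps\sigma)$ and has $\sum_jv_j\le8C/M$.

In the middle leg, require that every piece have $d_j\le1/M$ and end with a downward step. There are then at most $2M+1$ pieces, so this event has probability at least some $c_M>0$ independent of $m$. The leg takes time at most $3m^2$, and has $\sum_jv_j\le3/M$.

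By the Markov property, with probability at least $c_M/16$ the skeleton reaches the end $0$ within time $(C_1-1)m^3$ and has $\sum_jv_j\le C/M$. Fix $M$ large enough. For large $m$, \eqref{skeleton} and Chebyshev's inequality then give $\sup|Z|<m^2/8$ with conditional probability at least $1/2$. This proves the claim.

\medskip
{\em Step 5: completion.} Repeat the network with period $T_*$. For large $m$, every interval of length $2C_1m^3$ contains a subinterval of length $C_1m^3$ lying in one period. By Step 4 and Lemma \ref{lemMatrix}(i), there is a constant $C_2$ such that every $\Phi_\kappa(t+C_2m^3,t)$ contracts the spread by a factor $1/64$. By Lemma \ref{lemMatrix}(ii), it contracts $\sd$ by a factor $1/4$.

To make $\xi$ uniform, replace each end by $m^4$ copies of mass $m^{-3}$. Each copy has the outgoing rates of that end, a move into the end chooses a uniform copy, and the copy is redrawn at rate $1$. The solution of Step 3 persists, with equal values on the copies. In Step 4 the final law now dominates a constant times the uniform law on the copies of the end $0$, which serves equally well.

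Next replace $L(t)$ by its averages over the cells of a fine partition of the period. This preserves balance and strong connectivity. As the mesh tends to zero, the linear transition matrices over time $C_2m^3$ converge uniformly in the starting time and in $\kappa$. The nonlinear solution converges on $[0,T_*]$, because it stays in an interval where $g$ is Lipschitz. For a fine enough mesh, the linear half-life is thus at most $C_2m^3$, and by \eqref{slow} the nonlinear half-life is at least $T_*$.

Finally, replace $L(t)$ by $\frac13L(t/3)$, which ensures $l_{ii}\le1$ and triples all times. Taking the largest admissible $m$ with $3C_2m^3\le\tau$ gives a nonlinear half-life of at least $3T_*\ge c\tau^{4/3}$. $\square$

\section{Proof of Theorem \ref{thmDirected}}

Write $g[s,s']$ for the divided difference of $g$, equal to $g'(s)$ when $s=s'$ is not a break point.

\medskip
{\em Part (i).} A solution of \eqref{nonlin} also solves a linear consensus system with weights between $\eps w_{ij}$ and $Kw_{ij}$. Its Laplacian $\tilde L$ satisfies $-\tilde L\ge-\eps L-KI$ entrywise. Hence its transition matrix over time $\tau$ dominates $e^{-K\tau}\Phi_\eps$ entrywise, and so equals $e^{-K\tau}\Phi_\eps+(1-e^{-K\tau})P$ with $P$ stochastic. The spread is therefore multiplied by at most $1-\frac12e^{-K\tau}$ in each block of length $\tau$. It is halved after $\lceil2e^{K\tau}\rceil\le3e^{K\tau}$ blocks.

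\medskip
{\em Part (ii): the network.} Replacing $g(s)$ by $-g(-s)$ if necessary, choose an interval $[s_1,s_3]$ of length at most $1$ that contains no break point and on which $g''>0$. Choose $s_2\in(s_1,s_3)$ with $g'(s_2)=g[s_1,s_3]$, and call this slope $k$. Then $g[s_1,s_2]<k<g[s_2,s_3]$. Fix $\delta>0$ with
\[
4\delta\le\min\{\eps,\ k-g[s_1,s_2],\ g[s_2,s_3]-k\}.
\]
For distinct $a,b\in\{1,2,3\}$, let $v^-_{ab}=\min g[s,s_b]$ and $v^+_{ab}=\max g[s,s_a]$, where $s$ runs between $s_a$ and $s_b$. By convexity,
\[
v^-_{ab}=v^+_{ab}=g[s_a,s_b]\quad\text{if }a<b,\qquad\quad
v^-_{ab}=g'(s_b),\quad v^+_{ab}=g'(s_a)\quad\text{if }a>b .
\]
The network has three {\em hubs} and a {\em line} of $N=\lceil2Km\rceil$ agents, where $m$ is large. All active weights are $1$. The {\em gate} $(a,b)$ consists of three phases.
\begin{enumerate}
\item For time $m$, every line agent listens to hub $a$.
\item For time $m$, line agent $1$ listens to hub $b$, and each line agent $j\ge2$ listens to $j-1$.
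\item For time $1$, hub $a$ listens to line agent $j^+=\lceil(v^+_{ab}+\delta)m\rceil$, and hub $b$ listens to line agent $j^-=\lfloor(v^-_{ab}-\delta)m\rfloor$.
\end{enumerate}
A period consists of all six gates, in any fixed order.

\medskip
{\em The linear protocols.} After phase 2, the state of line agent $j$ is a convex combination of the states at the start of the gate. Its weight on hub $b$ is $\Prb\{\mathrm{Poisson}(\kappa m)\ge j\}$. Its weight on hub $a$ is $(1-e^{-\kappa m})\Prb\{\mathrm{Poisson}(\kappa m)<j\}$. Hence, for large $m$, hub $a$ acquires weight at least $c$ on hub $b$ if $\kappa\ge v^+_{ab}+2\delta$. Likewise, hub $b$ acquires weight at least $c$ on hub $a$ if $\kappa\le v^-_{ab}-2\delta$. Every hub keeps weight at least $e^{-K}$ on itself in each gate. There are three cases.
\begin{itemize}
\item If $\kappa\ge k+2\delta$, gate $(1,3)$ gives hub 1 weight on hub 3, and gate $(2,1)$ gives hub 2 weight on hub 1.
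\item If $\kappa\le k-2\delta$, gate $(1,3)$ gives hub 3 weight on hub 1, and gate $(3,2)$ gives hub 2 weight on hub 3.
\item If $|\kappa-k|\le2\delta$, gates $(1,2)$ and $(2,3)$ give hubs 1 and 3 weight on hub 2.
\end{itemize}
In each case, after two periods and one further phase 1, all agents have weight at least some $c>0$ on one common hub, uniformly in $m$ and $\kappa\in[\eps,K]$. By Lemma \ref{lemMatrix}(i), the linear half-life is at most $C_3m$ for a constant $C_3$.

\medskip
{\em The nonlinear protocol.} Start hub $a$ at $s_a$, for $a=1,2,3$, and start the line at $s_2$. All states remain in $[s_1,s_3]$. Suppose that, at the start of gate $(a,b)$, the states $h_a,h_b$ of its hubs are within $\rho$ of $s_a,s_b$.

After phase 1, every line agent satisfies $|x_j-h_a|\le e^{-\eps m}$. For large $m$, the line therefore stays within $2\rho$ of the interval between $s_a$ and $s_b$ during phase 2. By continuity of the divided differences, we can fix $0<\rho<(s_3-s_1)/4$ so that, during this phase,
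\[
g[x_j,h_a]\le v^+_{ab}+\delta/3,\qquad g[x_j,h_b]\ge v^-_{ab}-\delta/3 .
\]
Put $x_0=h_b$. For any constant $h$, monotonicity of $g$ gives, a.e.\ in phase 2,
\[
\frac{d}{dt}|x_j-h|\le|g(x_{j-1})-g(h)|-|g(x_j)-g(h)| .
\]
For $\lambda>0$, define
\[
E^+=\sum_{j=1}^Ne^{\lambda j}|x_j-h_a|,\qquad E^-=\sum_{j=1}^Ne^{-\lambda j}|x_j-h_b| .
\]
Fix a sufficiently small $\lambda\le\eps/(4K)$. Summation by parts gives
\begin{align*}
\dot E^+&\le Ke^\lambda+(e^\lambda-1)(v^+_{ab}+\delta/3)E^+\le Ke^\lambda+\lambda(v^+_{ab}+\delta/2)E^+,\\
\dot E^-&\le-(1-e^{-\lambda})(v^-_{ab}-\delta/3)E^-\le-\lambda(v^-_{ab}-\delta/2)E^- .
\end{align*}
At the start of phase 2 we have $E^+\le Ne^{\lambda N-\eps m}\le1$ and $E^-\le C$. By Gronwall's inequality, at its end
\[
|x_{j^+}-h_a|\le Ce^{-\lambda\delta m/2},\qquad |x_{j^-}-h_b|\le Ce^{-\lambda\delta m/2}.
\]
In phase 3 the line is at rest, so the hubs move by at most these amounts.

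By induction, the hubs stay within $\rho$ of their initial states for at least $c\,e^{\lambda\delta m/2}$ gates. During that time the spread exceeds $(s_3-s_1)/2$. Taking $m=\lfloor\tau/C_3\rfloor$ proves (ii). $\square$

\end{document}
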